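# Transformers Provably Build Their Own Chain of Thought: SGD as Bayesian Inference over Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a recursive transformer trained only on final answers can assemble its own chain of thought (CoT) and thereby learn as well as the data allow. We consider any class of functions that forms a group under pointwise multiplication. Examples include parities, linear forms over any modulus, low-degree polynomials and branching programs over nilpotent groups. We prove three results. (1) From i.i.d. Gaussian attention weights, stochastic gradient descent with small batches tracks the Bayesian posterior: after every update, the end of the chain is within inverse-polynomial error of the posterior predictive distribution on every input. One draw of the initialization works for all targets and all data sequences. (2) The model therefore attains Occam's sample bound under every input distribution. It identifies a parity or modular linear form in $d$ variables from $d+O(1)$ uniform examples, which is optimal. (3) For parity, the method has a critical batch size of $\log_2 M$, up to an additive $O(\log d)$, where $M$ is the width of the chain. Just above it, the same algorithm stays at chance for exponentially many steps, even with exact gradients.

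## 1 Introduction

Language models solve many problems more reliably when they generate intermediate steps before answering (Wei et al., 2022). Parity has become the standard test case for explaining why training on such steps helps. Learning an unknown parity of $d$ bits takes exponentially many statistical queries (Kearns, 1998), so gradients averaged over many examples reveal almost nothing about the target. The problem becomes easy once partial parities are supplied as labels (Wies et al., 2023). Kim and Suzuki (2025) prove this for a one-layer transformer applied recursively to its own output, both with and without teacher forcing.

In these results the decomposition of the task is part of the data. They leave open whether training can *find* a decomposition when only answers are available. The lower bounds suggest that it cannot, and end-to-end parity learning is widely believed to be hard for ordinary gradient-based learners (Barzilai and Shamir, 2026; Joshi et al., 2026). However, Kim and Suzuki point out an odd feature of their finite-sample lower bound: it weakens as the sample shrinks.

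In this paper, we show that small samples do change what a recursive transformer can learn. Our model has positional softmax attention, a fixed feedforward layer and a block-causal mask. It receives no intermediate labels and no curriculum, and all attention weights are updated together. The analysis applies to every hypothesis class that is a finite group, commutative or not. Our contributions are as follows.

- We prove that small-batch stochastic gradient descent (SGD) maintains the Bayesian posterior, uniformly over time, inputs, targets and data sequences (Theorem 2). Each informative batch adds one level to a discrete reasoning chain. The result tolerates inverse-polynomial gradient errors.
- We deduce mistake bounds and distribution-free sample bounds (Corollary 3), and apply them to modular arithmetic, polynomials and noncommutative branching programs (Section 4).
- We locate the batch size at which this behavior stops (Theorem 1). The negative result concerns the actual trajectory of SGD and uses no adversarial oracle.

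The mechanism is simple. Each token represents a hypothesis. The attention gradient selects tokens that answer the current batch correctly, and the feedforward layer recombines them into new hypotheses that remain consistent with all earlier batches.

### 1.1 Related Works

**Parity and task decomposition.** Kim and Suzuki (2025) learn parity from $d^{2+\epsilon}$ examples annotated with all intermediate values. Lyu et al. (2026) treat process rewards and other sparse Boolean functions, and give a gradient variance bound against learning from final rewards. Huang et al. (2026) and Tsilivis et al. (2026) start from annotated chains and remove them during training. Guarantees for outcome rewards rely on suitable training data or on signal from partially correct computations (Ran-Milo et al., 2026; Barzilai et al., 2026). Other positive results for parity use mixtures of sparse and dense inputs (Abbe et al., 2023), nearly full support (Abbe et al., 2025), or temporally correlated examples (Cornacchia et al., 2026). Theorem 2 places no condition on the inputs or on the target within the class.

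**SGD beyond statistical queries.** Abbe and Sandon (2020) and Abbe et al. (2021) show that SGD with sufficiently precise gradients can simulate any efficient learner. Polynomial-time learnability of our examples by *some* differentiable model therefore follows from their work. Their networks contain a circuit for the simulated learner, with weights set by construction. Our attention layer is dense and randomly initialized, and every level has the same form. The learning algorithm is produced by the softmax gradient and needs one update per batch.

**Selection and recombination.** The process that SGD turns out to follow has clear precedents. Raghavendra (2012) solves linear equations over prime fields by repeatedly filtering and recombining a population of candidates; see also Fliege (2012). The operation $ab^{-1}c$ is the basic example of a Mal'tsev operation (Bulatov and Dalmau, 2006). For general groups, the process combines stabilizer chains (Sims, 1970) with random products (Celler et al., 1995), and our mixing estimate follows Alon and Roichman (1994). Algebraic learners for related classes were studied by Helmbold et al. (1992) and Gavaldà et al. (2006). We also use the observation that nearly identical tokens give vanishing attention gradients (Noci et al., 2022). Our contribution is to prove that SGD from random weights carries out this process.

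## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The identity of a group is $1$. For a finite group $G$, $\Delta(G)$ is the set of probability vectors on $G$, $\delta_g$ is the point mass at $g$, and $v[g]$ is the coordinate of $v$ at $g$.

### 2.1 Group Classes

Let $G$ be a group of order $q\ge2$ and $X$ a finite input set. A *group class* is a subgroup $\Gamma$ of $G^X$ under pointwise multiplication. Fix an integer $D\ge1$ with $|\Gamma|\le2^D$. The learner sees examples $(x,g^*(x))$ for an unknown $g^*\in\Gamma$. Parity is the case $G=\{\pm1\}$, $X=\{\pm1\}^d$ and $\Gamma=\{x\mapsto\prod_{i\in S}x_i:S\subseteq[d]\}$, with $D=d$.

After inputs $x^1,\dots,x^n$, the consistent hypotheses form the coset $g^*K$, where
$$K=\{k\in\Gamma:k(x^1)=\dots=k(x^n)=1\}.$$
The set $K(x)=\{k(x):k\in K\}$ is a subgroup of $G$. Under the uniform prior on $\Gamma$, the *posterior predictive distribution* at $x$ is $\mathrm{Unif}(g^*(x)K(x))$.

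We call $x$ *determined* if $K(x)=\{1\}$. A batch is *informative* if it contains an input that was not yet determined. Such a batch at least halves $K$, so any sequence contains at most $D$ informative batches.

### 2.2 Transformer Model

Tokens lie in $\Delta(G)$ and are arranged in levels $0,1,\dots,L$, each of width $M$. We set $L=4D$.

*Data encoding:* Draw $g_{0,1},\dots,g_{0,M}$ independently and uniformly from $\Gamma$, and keep them fixed. The input $x$ is encoded as $z_{0,j}=\delta_{g_{0,j}(x)}$. For parity these are random Fourier features. They are independent of the target, so they do not affect statistical query hardness.

*Softmax attention layer:* There are $H$ heads per position, with $H$ odd. As in Kim and Suzuki (2025), scores depend only on position and values are the tokens themselves. Each level attends to the preceding one. The head $\alpha=(\ell,m,h)\in[L]\times[M]\times[H]$ has weights $w_\alpha\in\mathbb R^M$ and computes
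$$a_\alpha=\sum_{j=1}^M\sigma_{\alpha,j}\,z_{\ell-1,j},\qquad \sigma_\alpha=\mathrm{softmax}(w_\alpha).$$

*Feedforward layer:* The next token is $z_{\ell,m}=\phi(a_{\ell,m,1},\dots,a_{\ell,m,H})$, where
$$\phi(a_1,\dots,a_H)=\text{the law of }A_1A_2^{-1}A_3\cdots A_{H-1}^{-1}A_H\ \text{ for independent }A_h\sim a_h.$$
This is a fixed multilinear map. For $G=\{\pm1\}$, identify a token with its mean in $[-1,1]$; then $\phi$ is the product of its arguments.

**Chain of thought.** Applying the layer $L$ times generates the whole chain. The answer is the mean of all attention outputs,
$$f(x)=\frac1{LHM}\sum_\alpha a_\alpha(x)\in\Delta(G).$$

**Training.** All weights start as independent $\mathcal N(0,1/M)$ variables. The loss is the probability of a wrong final answer. Equivalently, at step $t$ we take a batch of $b$ examples $(x^i,y^i)$ and ascend
$$J_t(W)=\frac1b\sum_{i=1}^bf(x^i)[y^i],\qquad W^{(t)}=W^{(t-1)}+\eta_t\big(\nabla J_t(W^{(t-1)})+\xi_t\big).\tag{1}$$
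The gradient is taken through the entire chain, and $\xi_t$ is a gradient error. The step sizes are arbitrary numbers in $[M^9,M^{10}]$; a constant step size will do.

The model is *$b$-admissible* if $M$ exceeds a suitable absolute constant, $H\le M^{1/4}$, and
$$\lambda:=200D\sqrt{\frac{q^b\log M}{M}}\le\frac12,\qquad \lambda^{H-1}\le M^{-14}.\tag{2}$$
For instance, one may take $M=\widetilde O(q^bD^2)$ and $H=O(\log M)$. Alternatively, $H=71$ works for all sufficiently large $M\ge(q^bD^2)^2$. We have not optimized these constants or the exponents of the step size.

## 3 Main Results

### 3.1 Hardness with Large Batches

Existing oracle lower bounds for parity need the batch to be large compared with the inverse gradient precision. For the algorithm (1), failure begins at logarithmic batch size, even with infinite precision.

**Theorem 1** (failure above the critical batch size). *Let $\Gamma$ be the parities on $d$ bits, and let the model be $1$-admissible with $M\le\exp(d^{1/5})$. Run (1) with $\xi_t=0$ on independent uniform inputs, with batch size*
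$$\log_2M\le b\le M^{1/3}.$$
*For every target $g^*$, with probability $1-O(d^{-1/4})$,*
$$\Big|\,\mathbb E_x\,f^{(t)}(x)[g^*(x)]-\tfrac12\Big|\le e^{-M/2}\qquad\text{for all }1\le t\le e^{M/4}.$$

*Sketch of proof.* The first update concentrates level 1 on the input tokens that score best on the first batch. When $2^b\ge M$ there are few such tokens, and the group they generate misses the target. Softmax saturation then keeps the other tokens from returning. The full proof is in Appendix B. ∎

### 3.2 CoT without Intermediate Supervision

Our main result shows that with slightly smaller batches, SGD extracts all the information in the data. Let $K^{(t)}$ be the subgroup $K$ after $t$ batches, and let $r_t\le D$ be the number of informative batches among them.

**Theorem 2** (SGD tracks the posterior). *Let $\Gamma$ be any group class and let the model be $b$-admissible. With probability at least $1-M^{-1/2}$ over the encoding and the initial weights, the following holds simultaneously for every target $g^*$, every $T\le e^{M/4}$, every sequence of $T$ batches and step sizes, and all errors with $\|\xi_t\|_\infty\le M^{-16}/T$. For all $0\le t\le T$ and $x\in X$:*

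1. *Every token of the last level approximates the posterior predictive distribution:*
$$\big\|z^{(t)}_{L,m}(x)-\mathrm{Unif}\big(g^*(x)K^{(t)}(x)\big)\big\|_\infty\le M^{-13}.$$
2. *The answer satisfies $f^{(t)}(x)[g^*(x)]\ge1/(3q)$. If $x$ is determined, then $f^{(t)}(x)[g^*(x)]\ge2/3$.*
3. *Every head in levels $1,\dots,r_t$ puts attention at least $1-Me^{-M}$ on a single token.*

By part 3, the trained levels form a discrete derivation in which each token is a product of $H$ earlier tokens and their inverses. No part of this derivation appears in the data. Since the theorem is uniform over sequences, the inputs, step sizes and errors may be chosen by an adversary who sees all the weights.

For parity, let $H$ be the least odd integer with $H\ge14\log_2M+1$. Then Theorem 2 applies whenever
$$b\le\log_2M-2\log_2d-\log_2\log M-18.$$
Together with Theorem 1, this locates the critical batch size at $\log_2M$ up to an additive $O(\log d)$.

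The theorem also covers two other standard objectives when $b=1$. A cross-entropy step of size $M^9$ is the update (1) with $\eta_t=M^9/f(x)[y]$, which lies in the permitted range by part 2. REINFORCE (Williams, 1992) with one sampled answer and a correctness reward makes this same update when the answer is right, and no update otherwise. Theorem 2 then applies to the rewarded examples, and each example is rewarded with probability at least $1/(3q)$.

*Sketch of proof.* Suppose the first $r$ levels have hard attention and level $r$ holds a nearly uniform sample of the consistent hypotheses. A new batch affects three parts of the chain differently.

The first $r$ levels do not move, because their softmax scores are saturated.

Levels $r+2$ and above do not move either. Heads on level $r+1$ attend almost uniformly, so their outputs are close to the posterior predictive distribution. The map $\phi$ raises the discrepancy to the power $H$. The tokens seen by higher levels are thus almost identical, and attention over them has almost no gradient.

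On level $r+1$, the gradient of $w_{\alpha,j}$ is essentially proportional to $\sigma_{\alpha,j}(F_j-\bar F)$. Here $F_j$ is the accuracy of token $j$ on the batch and $\bar F$ is its attention-weighted mean. If the batch is informative, one step sends the head to the fully correct token with the largest *initial* weight. This token is uniform among the correct ones, independently across heads.

Finally, cosets are closed under $ab^{-1}c$, so the new tokens fit all batches seen so far. Taking products also restores the uniformity lost through selection. The full proof is in Appendix C. ∎

### 3.3 Sample Complexity

Let $\hat g(x)$ be the most likely answer under $f(x)$.

**Corollary 3.** *Assume the conditions of Theorem 2.*

1. *With probability at least $1-M^{-1/2}$, on every sequence of batches, the current predictor $\hat g$ makes a mistake on at most $D$ batches.*
2. *Suppose the $n=Tb$ inputs are independent draws from any distribution. With probability at least $1-\delta-M^{-1/2}$,*
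$$\Pr_x\big(\hat g(x)\ne g^*(x)\big)\le\frac{2(D+\log(1/\delta))}{n}.$$

*Proof.* By Theorem 2, $\hat g$ is correct on determined inputs. This gives the first claim.

For the second, put $\rho=(D+\log(1/\delta))/n$. An element $k$ with $\Pr_x(k(x)\ne1)>\rho$ belongs to $K^{(T)}$ with probability at most $e^{-\rho n}$. So with probability at least $1-\delta$, no such element does. If $x$ is undetermined, at least half of the elements of $K^{(T)}$ have $k(x)\ne1$. Averaging over $k\in K^{(T)}$ bounds the mass of undetermined inputs by $2\rho$. ∎

## 4 Examples

In each example, the encoding and training take time polynomial in $d$, $q^b$ and $T$.

**Parity and modular arithmetic.** Let $\Gamma$ consist of the linear forms $x\mapsto\langle c,x\rangle$ on $\mathbb Z_q^d$, for any modulus $q$. Take $n=d+s$ uniform inputs, with $s\ge2$. If $K^{(T)}$ is nontrivial, it contains an element of prime order $p\mid q$. There are fewer than $p^d$ such elements, and each survives with probability $p^{-n}$. Since $\sum_pp^{-s}\le2^{1-s}$, the model is correct on *every* input with probability at least $1-2^{1-s}-M^{-1/2}$. Fewer than $d$ labels cannot distinguish $q^d$ targets, so the sample size is optimal up to the additive term $s$. For parity and polynomial width, a batch size of order $\log d$ gives exact recovery in $O(d/\log d)$ updates.

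**Polynomials.** For fixed $c$, the polynomial functions of degree at most $c$ on $\mathbb Z_q^d$ form a group class with $D=O(d^c\log q)$. Uniform coefficients give a uniform element.

**Noncommutative branching programs.** Fix a nilpotent group $G$ of class $c$, such as the quaternion group. A program on $x\in\{0,1\}^d$ is a product, of any length, of constants $g\in G$ and instructions $g^{x_i}$. These programs form a group $\Gamma$ with $n_0\le q(d+1)$ generators. It has class at most $c$ and exponent dividing $q$.

The $i$th factor of its lower central series is abelian and is generated by the at most $n_0^i$ left-normed commutators of weight $i$ in the generators. Hence $|\Gamma|\le q^{n_0+\dots+n_0^c}$ and $D=O(d^c)$. A uniform element is obtained by multiplying these commutators in order of weight, with independent uniform exponents modulo $q$. By Corollary 3, SGD learns every such program to error $\epsilon$, under every input distribution, from $O(d^c/\epsilon)$ final answers.

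## 5 Conclusion

For every group class, SGD on final answers makes a recursive transformer build a reasoning chain that represents the Bayesian posterior. For parity, the same algorithm passes from optimal sample efficiency to chance performance as the batch size crosses the logarithm of the width.

The model is stylized. Its encoding and feedforward layer are matched to the class, though not to the target, and the proof needs a large polynomial step size. Labels must also be correct; tolerating constant label noise in polynomial time would solve learning parity with noise. Whether a similar mechanism operates with small steps or a trained feedforward layer remains open.

# Appendix

## A Auxiliary Results

Throughout, $M$ is larger than an absolute constant. In this section the model is $b$-admissible. From (2) and $H\le M^{1/4}$,
$$q^b\le M/2,\qquad b\le\log_2M,\qquad L\le\sqrt M,\qquad 12D\le LH\le M^{3/4}.$$
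Put $\omega=10\sqrt{\log M/M}$, so that $3\omega\le\lambda/4$. Also put $N=2H^L$, so that $N=e^{o(M)}$.

### A.1 Measures on cosets

Let $K$ be a finite group and $R$ its left regular representation on $\mathbb R^K$. To a signed measure $v$ on a coset $cK$, associate the matrix $\widehat v=\sum_{k\in K}v[ck]R(k)$. Let $\|v\|_*$ be its operator norm, which does not depend on the representative $c$. The *bias* of a probability measure $\mu$ on $cK$ is
$$\beta(\mu)=\|\mu-\mathrm{Unif}(cK)\|_*.$$
It is a convex function of $\mu$. The bias of a list of elements is that of its empirical distribution.

**Lemma 4.** *Let $\mu,\mu_1,\dots,\mu_H$ be probability measures on $cK$.*

1. *Every signed measure satisfies $\|v\|_\infty\le\|v\|_*\le\|v\|_1$.*
2. *The measure $\phi(\mu_1,\dots,\mu_H)$ is supported on $cK$ and has bias at most $\prod_h\beta(\mu_h)$. If $\mu_i$ is replaced by a measure $v$ of total mass zero, the result has mass zero and norm at most $\|v\|_*\prod_{h\ne i}\beta(\mu_h)$.*
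3. *The image of $\mu$ under a group homomorphism has bias at most $\beta(\mu)$ on the image coset.*
4. *If $K'\le K$ has index $s$, then $|\mu(cK')-1/s|\le\beta(\mu)$. If $\mu(cK')>0$, the conditional law on $cK'$ has bias at most $\beta(\mu)/\mu(cK')$.*
5. *A list of $n$ independent draws from $\mu$ has bias at most $\beta(\mu)+u$, except with probability $2|K|e^{-nu^2/32}$.*

*Proof.* (1) Each $v[g]$ is an entry of $\widehat v$, and each $R(k)$ has norm one.

(2) We have $(ck_1)(ck_2)^{-1}(ck_3)=ck_1k_2^{-1}k_3$. So the output is supported on $cK$ and has matrix $\widehat\mu_1\widehat\mu_2^{\top}\widehat\mu_3\cdots\widehat\mu_H$. Every factor preserves the constant vectors and their orthogonal complement. It acts on constants as multiplication by its total mass. On the complement, $\widehat\mu_h$ has norm $\beta(\mu_h)$. Both claims follow.

(3) Pulling functions back from the image of $K$ to $K$ intertwines the two regular representations. It preserves the mean-zero property and scales all norms by the same factor.

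(4) If $u,u'\in\mathbb R^K$ are supported on $K'$, then $u^\top R(k)u'=0$ for $k\notin K'$. Hence $u^\top\widehat\mu\,u'=\mu(cK')\,u^\top\widehat{\mu'}\,u'$, where $\mu'$ is the conditional law. Taking mean-zero unit vectors gives the second claim. For the first, take $u=u'$ to be the unit vector proportional to the indicator of $K'$. The form then equals $\mu(cK')$ for $\mu$ and $1/s$ for the uniform measure.

(5) We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). For independent, centered, symmetric $p\times p$ matrices $Y_i$ with $\|Y_i\|\le a$, it gives
$$\Pr\Big(\lambda_{\max}\Big(\sum_{i=1}^nY_i\Big)\ge nu\Big)\le p\,e^{-nu^2/(8a^2)}.$$
Apply it to the symmetric dilations of $R(k_i)-\widehat\mu$, with $p=2|K|$ and $a=2$. ∎

### A.2 Unrolling the chain

One can sample from $a_\alpha(x)$ recursively. Draw $j\sim\sigma_\alpha$. If $j$ is on level 0, return $g_{0,j}(x)$. Otherwise, sample independently from the $H$ heads of token $j$ and return their alternating product. Repeated visits to a head use fresh draws. To sample from $f(x)$, start at a uniformly chosen head.

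Sampling from any head, any token or $f$ takes at most $N$ attention draws, and the law of these draws does not depend on $x$. Differentiating the probability of each sequence of draws gives
$$\frac{\partial f(x)[y]}{\partial w_{\alpha,j}}=\mathbb E\Big[\mathbf 1\{\text{output}=y\}\sum_{\text{visits to }\alpha}\big(\mathbf 1\{\text{draw}=j\}-\sigma_{\alpha,j}\big)\Big].\tag{3}$$
We use (3) to define the gradient also when some heads are *hard*, meaning that $\sigma_\alpha$ is a point mass. It vanishes at hard heads. At the other heads it is the ordinary derivative with the hard heads held fixed.

**Lemma 5.** *The derivative (3) has absolute value at most $2N\sigma_{\alpha,j}$. If every attention vector changes by at most $\tau$ in total variation, then every coordinate of a token or of $f$ changes by at most $N\tau$, and (3) changes by at most $3N^2\tau$.*

*Proof.* The expected number of visits to $\alpha$ that draw $j$ is at most $N\sigma_{\alpha,j}$, which gives the first claim. For the rest, couple the two sampling procedures draw by draw. They differ with probability at most $N\tau$. The sum in (3) is always at most $N$ in absolute value, and it changes by at most $N\tau$ when all draws agree. ∎

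### A.3 The ideal population

A *successor* of a subgroup $K\le\Gamma$ is either $K$ itself or a subgroup $\{k\in K:k(x^1)=\dots=k(x^b)=1\}$. Its index is at most $q^b$. A *history* of length $r$ consists of a target $g^*$ and a chain
$$\Gamma=K_0\supsetneq K_1\supsetneq\dots\supsetneq K_r$$
in which each group is a successor of the previous one. Necessarily $r\le D$.

Given a history, define hypotheses $g_{\ell,m}\in g^*K_\ell$ for $1\le\ell\le r$ as follows. The *parent* of a head $\alpha$ on level $\ell$ is
$$p(\alpha)=\arg\max\{w^{(0)}_{\alpha,j}:g_{\ell-1,j}\in g^*K_\ell\}.$$
Then $g_{\ell,m}$ is the alternating product of $g_{\ell-1,p(\ell,m,h)}$ over $h\in[H]$.

**Lemma 6** (good initialization). *With probability at least $1-M^{-1/2}$:*

1. *All initial weights have absolute value at most $\omega/2$.*
2. *Any two initial weights of the same head differ by at least $M^{-5}$.*
3. *For every history of length $r$, the hypotheses above are well defined. For every successor $K'$ of $K_r$, those $g_{r,j}$ that lie in $g^*K'$ form a nonempty list of bias at most $\lambda/4$ on $g^*K'$.*

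*Proof.* There are at most $M^3$ weights, and each violates (1) with probability at most $2M^{-12}$. A given pair violates (2) with probability at most $M^{-5}\sqrt M$, and there are at most $LHM^3\le M^{15/4}$ pairs. So (1) and (2) together fail with probability at most $2M^{-3/4}$.

For (3), fix a history of length $r$ and a successor $K'$. If $r=0$, the $g_{0,j}$ are independent with bias zero. If $r\ge1$, condition on the encoding and the weights below level $r$. Suppose the claim holds for each proper prefix of the history, with the next subgroup as its successor. This event is determined by the conditioning.

The weights on level $r$ are still i.i.d. The parents are therefore independent and uniform among the eligible indices. By Lemma 4(2), the $g_{r,j}$ are i.i.d. from a law on $g^*K_r$ of bias at most $(\lambda/4)^H\le M^{-14}$.

By Lemma 4(4), each $g_{r,j}$ lies in $g^*K'$ with probability at least $1/(2q^b)$. Its conditional law there has bias at most $2q^bM^{-14}\le\lambda/8$. By a Chernoff bound, at least $M/(4q^b)$ of them lie in $g^*K'$, except with probability $e^{-M/(16q^b)}\le M^{-4D^2}$. Condition on which ones do, and apply Lemma 4(5) with $u=\lambda/8$. Their bias exceeds $\lambda/4$ with probability at most
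$$2^{D+1}\exp\Big(-\frac{M\lambda^2}{8192\,q^b}\Big)\le2^{D+1}M^{-4D^2}.$$

It remains to count histories. The group $\Gamma$ has a generating set of size at most $D$, so there are at most $q^D$ homomorphisms $\Gamma\to G$. Evaluation at an input is such a homomorphism. Each subgroup therefore has at most $q^{bD}+1\le M^D$ successors. The number of pairs consisting of a history and a successor is at most
$$2^D\sum_{r=0}^DM^{D(r+1)}\le2^{D+1}M^{2D^2}.$$
If (3) fails, it fails for a pair whose proper prefixes all satisfy it. A union bound gives failure probability at most $2^{2D+3}M^{-2D^2}\le1/M$. ∎

### A.4 Evaluating the gradient

Fix a history of length $r$. Call a configuration *ideal* if every head on levels $1,\dots,r$ is hard at its parent and all other weights have absolute value at most $\omega$. In such a configuration $z_{r,j}(x)=\delta_{g_{r,j}(x)}$. Above level $r$,
$$|M\sigma_{\alpha,j}-1|\le3\omega,\qquad\text{and in particular}\qquad \frac1{2M}\le\sigma_{\alpha,j}\le\frac2M.\tag{4}$$

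**Lemma 7.** *Assume the event of Lemma 6 and consider an ideal configuration.*

1. *For every $x$, all heads and tokens above level $r$ are supported on $g^*(x)K_r(x)$. The heads on level $r+1$ have bias at most $\lambda/2$. All tokens above level $r$, and all heads above level $r+1$, have bias at most $M^{-14}$.*
2. *Let $J$ be the objective on a batch of any size, and let $F_j$ be the fraction of the batch on which $g_{r,j}$ is correct. For a head $\alpha$ on level $r+1$, put $\bar F=\sum_j\sigma_{\alpha,j}F_j$ and $s_j=\sigma_{\alpha,j}(F_j-\bar F)$. Then*
$$\Big|LHM\,\frac{\partial J}{\partial w_{\alpha,j}}-s_j\Big|\le4M^{-13}.$$
3. *For heads above level $r+1$, $|\partial J/\partial w_{\alpha,j}|\le M^{-16}/D$.*
4. *If $K_r(x)=\{1\}$ for every input of the batch, then $\nabla J=0$.*

*Proof.* By Lemma 6(3) with $K'=K_r$ and Lemma 4(3), the list $(g_{r,j}(x))_j$ has bias at most $\lambda/4$. By (4) and Lemma 4(1), each head on level $r+1$ has bias at most $\lambda/4+3\omega\le\lambda/2$. Lemma 4(2), convexity and $\lambda^H\le M^{-14}$ now give (1) by induction on the level.

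Fix an input $x$ with label $y$ and a head $\alpha$ on level $\ell>r$. Then
$$v:=\frac{\partial a_\alpha}{\partial w_{\alpha,j}}=\sigma_{\alpha,j}(z_{\ell-1,j}-a_\alpha)$$
is a measure of mass zero on $yK_r(x)$. No other head on levels up to $\ell$ depends on $w_{\alpha,j}$. By Lemma 4(2), the derivative of the token containing $\alpha$ has norm at most $\lambda^{H-1}\|v\|_*\le M^{-14}\|v\|_*$.

At later levels, averaging does not increase the largest derivative norm. Applying $\phi$ multiplies it by at most $H\lambda^{H-1}\le1$. Summing over at most $M^2$ later heads,
$$\Big|LHM\,\frac{\partial f(x)[y]}{\partial w_{\alpha,j}}-v[y]\Big|\le M^{-12}\|v\|_*.\tag{5}$$

If $\ell=r+1$, then $\|v\|_*\le4/M$ and the batch average of $v[y]$ is $s_j$. This proves (2).

If $\ell\ge r+2$, then (1) gives $\|v\|_*\le4M^{-15}$. By (5), the derivative is at most $8M^{-16}/(LH)\le M^{-16}/D$ in absolute value. This proves (3).

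If $K_r(x)$ is trivial, then $v=0$ for every head above level $r$. Hard heads also have zero gradient, which proves (4). ∎

We record one consequence of (4). If the batch has size $n\le M^{1/3}$ and $F_j>F_{j'}$, then
$$s_j-s_{j'}=\sigma_{\alpha,j'}(F_j-F_{j'})+(\sigma_{\alpha,j}-\sigma_{\alpha,j'})(F_j-\bar F)\ge\frac1{2nM}-\frac{6\omega}M\ge\frac1{4nM}.\tag{6}$$

## B Proof of Theorem 1

We use Appendix A with admissibility parameter 1, and write $b$ for the actual batch size. We may assume $d$ is large. Since $M\ge d^2$, the event of Lemma 6 fails with probability at most $1/d$. Let $B\subseteq[M]$ index the input tokens with the highest accuracy on the first batch.

**Few tokens are selected.** Except with probability $M^22^{-d}$, the parities $g_{0,j}g^*$ are nontrivial and distinct. Condition on such an encoding. The numbers of correct answers of the $M$ tokens are then pairwise independent copies of $Z\sim\mathrm{Bin}(b,1/2)$.

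Put $A=d^{1/4}$, and let $u$ be the largest integer with $M\Pr(Z\ge u)\ge A$. Since $M2^{-b}\le1<A\le M$, we have $0\le u<b$. Moreover,
$$\frac{\Pr(Z\ge u)}{\Pr(Z\ge u+1)}\le1+\frac{u+1}{b-u}\le9\log M.$$
The last inequality is immediate if $b<8\log M$. Otherwise Hoeffding's inequality gives $\Pr(Z\ge3b/4)\le1/M$, so $u<3b/4$ and the middle expression is at most 5.

Let $Y$ count the tokens with at least $u$ correct answers. Then $A\le\mathbb EY\le9A\log M$ and $\operatorname{Var}Y\le\mathbb EY$. By the inequalities of Chebyshev and Markov, $1\le Y\le9A^2\log M$ with probability at least $1-2/A$. On this event,
$$|B|\le k:=9\sqrt d\log M.$$

**The selected tokens miss the target.** The product over any fixed nonempty set of input tokens is a uniform parity. So the probability that some nonempty set of at most $k$ tokens has product $g^*$ is at most $(M+1)^k2^{-d}$. This is $e^{-\Omega(d)}$ because $\log M\le d^{1/5}$. Assume from now on that there is no such set.

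**The selection is permanent.** The initial configuration is ideal with $r=0$. Fix a head $\alpha$ on level 1. By Lemma 7(2) and (6), for $j\in B$ and $j'\notin B$,
$$w^{(1)}_{\alpha,j}-w^{(1)}_{\alpha,j'}\ge\frac{M^9}{LHM}\Big(\frac1{4bM}-8M^{-13}\Big)-\omega\ge M+1.$$

Let $\bar w_\alpha$ be the mean of the head's weights over $B$. As long as $w_{\alpha,j'}\le\bar w_\alpha-M$ for all $j'\notin B$, each such index has attention at most $e^{-M}$. By Lemma 5, its weight then moves by at most $2NM^{10}e^{-M}$ per step. The gradient coordinates of a head sum to zero, so $\bar w_\alpha$ moves by at most $M$ times this amount. Over $e^{M/4}$ steps these movements total less than 1. By induction, the condition holds for all $1\le t\le e^{M/4}$.

**Evaluating the prediction.** Unroll $f^{(t)}$ as in Section A.2. Except with probability $NMe^{-M}\le e^{-M/2}$, every input token reached lies in $B$. The number of leaves is a power of $H$, hence odd. The sampled hypothesis is then the product over a nonempty subset of $B$, and so is a parity other than $g^*$. It agrees with $g^*$ on exactly half of the inputs. Since the draws do not depend on $x$, the theorem follows. ∎

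## C Proof of Theorem 2

Assume the event of Lemma 6. The rest of the argument is deterministic. At time $t$, the target and the informative batches so far define a history of length $r=r_t$, with $K_r=K^{(t)}$. We prove two statements by induction on $t$.

**(I)** For every head $\alpha$ on a level at most $r_t$ and every $j\ne p(\alpha)$,
$$w^{(t)}_{\alpha,p(\alpha)}-w^{(t)}_{\alpha,j}\ge M+1-t/T.$$

**(II)** For every head $\alpha$ above level $r_t$,
$$\|w^{(t)}_\alpha-w^{(0)}_\alpha\|_\infty\le(2t/T+r_t/D)\,M^{-6}.$$

Both hold at $t=0$. Suppose they hold at time $t<T$, and put $r=r_t$.

**Reduction to an ideal configuration.** Replace each head on levels $1,\dots,r$ by the hard head at its parent. By (I), each attention vector changes by at most $\tau=Me^{-M}$ in total variation. By (II), the other weights are at most $\omega/2+3M^{-6}\le\omega$ in absolute value. The resulting configuration is therefore ideal.

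By Lemma 5, each coordinate of its gradient differs from the true one by at most
$$3N^2\tau\le e^{-M/2}\le M^{-16}/T.$$
Including $\xi_{t+1}$, the update of every weight equals $\eta_{t+1}$ times its ideal gradient, up to an error of at most $2M^{-6}/T$.

**Uninformative batches.** By Lemma 7(4), the ideal gradient is zero. The history is unchanged, so (I) and (II) hold at time $t+1$.

**Informative batches.** The history is extended by a proper successor $K_{r+1}$, and $r+1\le D$. Levels at most $r$ have zero ideal gradient, so (I) persists there. Above level $r+1$, Lemma 7(3) bounds the ideal update by $M^{-6}/D$, so (II) persists there.

It remains to prove (I) for a head $\alpha$ on level $r+1$. We have $F_j=1$ exactly when $g_{r,j}\in g^*K_{r+1}$. By Lemma 6(3) such indices exist, and $p=p(\alpha)$ is the one with the largest initial weight.

Some input $x$ in the batch has $|K_r(x)|\ge2$. For this input, Lemmas 7(1) and 4(1) give $a_\alpha(x)[g^*(x)]\le1/2+\lambda/2\le3/4$. Hence $1-\bar F\ge1/(4b)$.

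Let $j\ne p$. Suppose first that $F_j=1$. By Lemma 6(2) and (II),
$$w^{(t)}_{\alpha,p}-w^{(t)}_{\alpha,j}\ge M^{-5}-6M^{-6}\ge M^{-5}/2.$$
Using $e^u-1\ge u$ and (4),
$$s_p-s_j=(1-\bar F)(\sigma_{\alpha,p}-\sigma_{\alpha,j})\ge\frac1{4b}\cdot\frac1{2M}\cdot\frac{M^{-5}}2=\frac{M^{-6}}{16b}.$$
If instead $F_j<1$, then (6) gives a larger lower bound. In both cases Lemma 7(2) yields
$$w^{(t+1)}_{\alpha,p}-w^{(t+1)}_{\alpha,j}\ge\frac{M^9}{LHM}\Big(\frac{M^{-6}}{16b}-8M^{-13}\Big)-1\ge\frac{M^{5/4}}{17\log_2M}-1\ge M+1.$$
The subtracted 1 covers the previous weights and the update errors. This proves (I) on the new level and completes the induction.

**Evaluating the forward pass.** Fix $t\le T$ and $x\in X$, and put $r=r_t$. Part 3 of the theorem follows from (I). By Lemma 5, passing to the ideal configuration changes each coordinate of a token or of $f$ by at most $e^{-M/2}$.

Since $r\le D<L$, Lemmas 7(1) and 4(1) place every ideal last-level token within $M^{-14}$ of $\mathrm{Unif}(g^*(x)K^{(t)}(x))$ in each coordinate. This proves part 1.

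At least half of all heads lie above level $r+1$. In the ideal configuration, each gives the correct answer mass at least $1/q-M^{-14}$. Thus $f^{(t)}(x)[g^*(x)]\ge1/(3q)$. If $x$ is determined, every ideal head above level $r$ equals $\delta_{g^*(x)}$. These make up at least three quarters of all heads, so
$$f^{(t)}(x)[g^*(x)]\ge\tfrac34-e^{-M/2}\ge\tfrac23.$$
This proves part 2. ∎
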